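# When is an improper prior all-purpose?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Call a prior *all-purpose* if its formal Bayes rules are almost admissible in every decision problem with bounded loss. Recurrence of Eaton's Markov chain gives such a guarantee for squared error, but it does not suffice in general, even for a test whose formal Bayes rule is unique. We show that its place is taken by an asymptotic form of the *reducibility* condition of Hobert, Tan and Liu, which we call splitting at infinity. In any model with a σ-finite marginal, splitting is sufficient, and it is necessary if the loss may depend on the data. For ordinary losses, we characterize the all-purpose priors of every dominated model by a randomization criterion. We deduce that, under a regularity and moment condition, splitting is necessary and sufficient in two classes of location models: one observation from any density without a normal component, and samples of any size from positive densities whose log-Hessian is continuous and vanishes at infinity. For one observation from an arbitrary density on $\mathbb R^d$, Lebesgue measure is all-purpose if and only if $d=1$ and the density is normal. Finally, recurrence does suffice in bounded finite-action problems for almost every choice of action costs, and we bound the dimension of the exceptional set sharply.

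## 1. Introduction

Let $P(\mathrm dx|\theta)$ be a statistical model whose sample space $\mathsf X$ and parameter space $\Theta$ are Polish, and let $\nu$ be a σ-finite prior. We assume throughout that the marginal $M=\int P(\cdot|\theta)\nu(\mathrm d\theta)$ is σ-finite. The joint measure then has two disintegrations,
$$\Pi(\mathrm d\theta,\mathrm dx)=P(\mathrm dx|\theta)\nu(\mathrm d\theta)=Q(\mathrm d\theta|x)M(\mathrm dx),$$
where the Markov kernel $Q$ is the formal posterior. We write $P_\theta$ and $Q_x$ for the two conditional laws, and $Q_xf$ for $\int f\,\mathrm dQ_x$. All sets and functions are taken to be measurable.

A *bounded problem* consists of a measurable action space and a bounded loss $L(\theta,a)$. A rule $\delta$ has risk $r(\delta,\theta)=\int L(\theta,\delta(x))P_\theta(\mathrm dx)$. It is *formal Bayes* if $\delta(x)$ minimizes $Q_xL(\cdot,a)$ for $M$-a.e. $x$. It is *almost-$\nu$-admissible* if every rule whose risk is nowhere larger has the same risk $\nu$-a.e. Randomized rules are covered by using probability measures as actions.

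**Definition 1.** *The prior $\nu$ is* all-purpose *if every formal Bayes rule in every bounded problem is almost-$\nu$-admissible.*

Proper priors have this property, and the question is which improper priors share it. The name comes from Hobert, Tan and Liu [8]. They use it informally to motivate *strong admissibility*, which is the same requirement restricted to squared error estimation of bounded functions. Eaton [3] proved that $\nu$ is strongly admissible if the Markov chain with transition function
$$R(\theta,\mathrm d\eta)=\int_{\mathsf X}Q(\mathrm d\eta|x)P(\mathrm dx|\theta)$$
is locally-$\nu$-recurrent; see also Eaton, Hobert, Jones and Lai [4]. His theorem extends to the problems that he calls quadratically regular. Tests and selection problems are typically not among them.

The main theorem of [8] says that some version of $R$ is $\nu$-reducible exactly when the model falls into two pieces. More precisely, there must be a set $A\subset\mathsf X$ and a non-empty $C\subset\Theta$ with $\nu(\overline C)>0$ such that $P(\overline A|\theta)=0$ on $C$ and $P(A|\theta)=0$ a.e. on the complement $\overline C$. For such a pair, the *leak*
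$$\Lambda(A,C)=\int_C P(\overline A|\theta)\,\nu(\mathrm d\theta)+\int_{\overline C}P(A|\theta)\,\nu(\mathrm d\theta)$$
is zero. In [8] this is a degeneracy to be ruled out. We will see that an approximate form of it is what makes a prior all-purpose.

**Definition 2.** *The pair $(P,\nu)$* splits at infinity *if, for every $B$ with $\nu(B)<\infty$ and every $\varepsilon>0$, there are sets $A$ and $C\supset B$ with $\nu(C)<\infty$ and $\Lambda(A,C)<\varepsilon$.*

Like the condition in [8], this involves neither $Q$ nor $R$. It is enough to check it for sets $B_j\uparrow\Theta$, because $\Lambda(A,C\cup B)\le\Lambda(A,C)+\nu(B\setminus C)$. Our first result allows losses $L(\theta,x,a)$ that depend on the data, as when the quantity of interest is selected after sampling.

**Theorem 1.** *The pair $(P,\nu)$ splits at infinity if and only if every formal Bayes rule for every bounded loss $L(\theta,x,a)$ is almost-$\nu$-admissible. In particular, splitting implies that $\nu$ is all-purpose.*

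The harder question is whether splitting is needed for ordinary losses. Theorem 4 below gives a necessary and sufficient condition for $\nu$ to be all-purpose in any dominated model. Its main application is to location models. Let $X_i=\theta+Z_i$, $i=1,\dots,n$, where the $Z_i$ are independent copies of a vector $Z$ with density $p$ on $\mathbb R^d$. Let $\nu(\mathrm d\theta)=w(\theta)\,\mathrm d\theta$, where $w>0$ and
$$\omega(r):=\sup\{w(\theta)/w(\eta):|\theta-\eta|\le r\}<\infty\qquad\text{for all }r.$$
Say that $p$ has a *normal component* if, after some invertible linear change of variables, one coordinate of $Z$ is normal and independent of the others. For $d=1$ this just means that $p$ is normal.

**Theorem 2.** *In this location model, suppose that $E[(1+|Z|)\,\omega(|Z|)]<\infty$ and that one of the following holds:*

(a) *$n=1$ and $p$ has no normal component;*

(b) *$n\ge2$, $p$ is positive and twice continuously differentiable, and $\nabla^2\log p(z)\to0$ as $|z|\to\infty$.*

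*Then the following are equivalent:*

1. *$\nu$ is all-purpose;*
2. *$(P,\nu)$ splits at infinity;*
3. *for every ball $B$, the infimum of $\int|\nabla h|\,\mathrm d\nu$ over smooth $h\in L^1(\nu)$ with $h\ge1$ on $B$ is zero.*

*For the implication $1\Rightarrow3$, the moment condition can be weakened to $E\,\omega(|Z|)<\infty$.*

Case (a) places no smoothness or support condition on $p$. Case (b) includes multivariate Student errors and logistic errors on the line. For $d=1$, condition 3 says simply that $\liminf w(\theta)=0$ both as $\theta\to\infty$ and as $\theta\to-\infty$. The normal law is a true exception, and this characterizes it.

**Theorem 3.** *Let $n=1$ and let $p$ be any density on $\mathbb R^d$. Lebesgue measure is all-purpose if and only if $d=1$ and $p$ is normal.*

Thus neither of the two strongly admissible priors used as examples in [8] is all-purpose. Recurrence nevertheless has consequences beyond quadratic loss. Theorem 5 shows, for instance, that it makes the test "accept when the posterior probability exceeds $t$" almost-$\nu$-admissible for almost every $t$.

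Several ingredients have a history. Approximation by proper priors is due to Blyth [1], and its necessity by a minimax argument to Stein [12]. Those results treat one decision problem at a time. The form of Theorem 4 is modelled on Le Cam's randomization criterion [9]. The proof of Theorem 1 is a max-flow min-cut argument in the spirit of [7], and the bets it produces resemble Robinson's semirelevant betting procedures [13]. Farrell [6] and Brown [2] observed that best invariant location estimators can be inadmissible when they are not unique. We also exploit ties between actions, but Proposition 1 shows how to remove them.

Section 2 treats general models, and Section 3 proves Theorems 2 and 3. Section 4 concerns recurrence, and Section 5 contains examples. One technical lemma is proved in the Appendix.

## 2. Characterizations for general models

We use two facts repeatedly. First, in constructing a counterexample it suffices to obtain domination for $\nu$-a.e. $\theta$. One can then set the loss to zero on the exceptional set, which changes posterior losses only for an $M$-null set of $x$. Second, $\Lambda(A,C)=\int|I_C(\theta)-I_A(x)|\,\mathrm d\Pi$, so real functions $g$ on $\Theta$ and $k$ on $\mathsf X$ satisfy
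$$\int_0^1\Lambda(\{k>t\},\{g>t\})\,\mathrm dt\le\int|g(\theta)-k(x)|\,\mathrm d\Pi.\tag{1}$$

**Proof of Theorem 1.** Suppose that $(P,\nu)$ splits at infinity. Let $\delta$ be formal Bayes and let $\Delta=r(\delta,\cdot)-r(\delta',\cdot)\ge0$. The function $f(\theta,x)=L(\theta,x,\delta(x))-L(\theta,x,\delta'(x))$ satisfies $Q_xf(\cdot,x)\le0$ a.e. For $A,B,C$ as in Definition 2, we have $M(A)<\infty$ and
$$\int_B\Delta\,\mathrm d\nu\le\int I_C(\theta)f\,\mathrm d\Pi\le\int I_A(x)f\,\mathrm d\Pi+\|f\|_\infty\Lambda(A,C)\le\varepsilon\|f\|_\infty .$$
Hence $\Delta=0$ a.e.

Conversely, suppose that Definition 2 fails for some $B$ and $\varepsilon$. By (1), every member of the convex set
$$\{g(\theta)-k(x):\ g\in L^1(\nu),\ g\ge I_B,\ k\in L^1(M)\}$$
has norm at least $\varepsilon$ in $L^1(\Pi)$. The Hahn–Banach theorem gives an $f$ with $|f|\le1$ and $\int(g-k)f\,\mathrm d\Pi\ge\varepsilon$ throughout this set. Varying $k$ shows that $Q_xf(\cdot,x)=0$ a.e. Varying $g$ shows that $\Delta(\theta)=\int f(\theta,x)P_\theta(\mathrm dx)$ is non-negative a.e., with $\int_B\Delta\,\mathrm d\nu\ge\varepsilon$. For the loss $-af(\theta,x)$, $a\in\{0,1\}$, the rule $\delta\equiv0$ is formal Bayes, and $\delta'\equiv1$ improves on it by $\Delta$. □

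With an ordinary loss, an action that is available at one sample point is available at all of them. This restricts the possible counterexamples, and the exact criterion must allow sample points to be moved. Let $K$ and $J$ be non-negative kernels from $\mathsf X$ to $\mathsf X$ whose masses $k(y)=K(y,\mathsf X)$ and $j(y)=J(y,\mathsf X)$ are $M$-integrable. Write $P_\theta K=\int K(y,\cdot)P_\theta(\mathrm dy)$. For non-negative $g\in L^1(\nu)$, define
$$\Phi(g,K,J)=\int_\Theta\Big\{\|P_\theta K-g(\theta)P_\theta\|+\|P_\theta J+g(\theta)P_\theta-(k+j)P_\theta\|\Big\}\,\nu(\mathrm d\theta),$$
where $\|\cdot\|$ is the total variation norm. The choice $g=I_C$, $J=0$, $K(y,\cdot)=I_A(y)\times(\text{unit mass at }y)$ gives $\Phi=2\Lambda(A,C)$. So $\Phi$ is a randomized leak. Define also
$$\mathcal R(g)=\sup\int g(\theta)\{r(\delta,\theta)-r(\delta',\theta)\}\,\nu(\mathrm d\theta),$$
where the supremum is over all losses with $|L(\theta,a)|\le1$, all formal Bayes rules $\delta$ and all rules $\delta'$.

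**Theorem 4.** *Suppose that the $P_\theta$ have jointly measurable densities with respect to a σ-finite measure. The following are equivalent:*

1. *$\nu$ is all-purpose;*
2. *$\inf\{\Phi(g,K,J):g\ge I_B\}=0$ whenever $\nu(B)<\infty$;*
3. *$\inf\{\mathcal R(g):g\ge I_B\}=0$ whenever $\nu(B)<\infty$.*

*In 2 and 3, it suffices to consider a sequence of such sets increasing to $\Theta$.*

**Proof.** For $u,v:\Theta\times\mathsf X\to[-1,1]$, write $u_x=u(\cdot,x)$ and $v_x=v(\cdot,x)$, and put
$$T=\int g(u-v)\,\mathrm d\Pi+\iint(Q_yv_x-Q_yu_y)K(y,\mathrm dx)M(\mathrm dy)+\iint(Q_yu_x-Q_yu_y)J(y,\mathrm dx)M(\mathrm dy).$$
Using the two disintegrations of $\Pi$, we obtain
$$T=\int\Big\{\int v(\theta,\cdot)\,\mathrm d[P_\theta K-gP_\theta]+\int u(\theta,\cdot)\,\mathrm d[P_\theta J+gP_\theta-(k+j)P_\theta]\Big\}\nu(\mathrm d\theta)\le\Phi(g,K,J).\tag{2}$$
Take $u=L(\theta,\delta(x))$ and $v=L(\theta,\delta'(x))$ with $\delta$ formal Bayes. The last two terms in the definition of $T$ are then non-negative, so $\mathcal R(g)\le\Phi(g,K,J)$. Thus 2 implies 3. If $\Delta=r(\delta,\cdot)-r(\delta',\cdot)\ge0$ and $g\ge I_B$, then $\int_B\Delta\,\mathrm d\nu\le\mathcal R(g)$. Thus 3 implies 1, even if it is assumed only along a sequence $B_j\uparrow\Theta$.

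Now suppose that the infimum in 2 is at least $\varepsilon>0$ for some $B$. By domination, $\Pi$ has a density $q$ with respect to $\nu\times M$. Hence $Q_y=q(\cdot,y)\nu$ and $P_\theta=q(\theta,\cdot)M$ almost everywhere. Restrict $K$ and $J$ to kernels with densities in $L^1(M\times M)$, and let $u$ and $v$ range over the unit ball of $L^\infty(\nu\times M)$.

The set of pairs $(u,v)$ is convex and weak* compact. The functional $T$ is affine in $(g,K,J)$, and linear and weak* continuous in $(u,v)$. By (2), its maximum over $(u,v)$ is $\Phi$. Fan's minimax theorem [5] lets us exchange this maximum with the infimum over $(g,K,J)$. So there is a single pair $(u,v)$ with $T\ge\varepsilon$ for all $g\ge I_B$, $K$ and $J$.

Fix Borel versions of $u$ and $v$ bounded by one. Letting $g$, $K$ and $J$ grow shows that $\Delta(\theta)=\int(u-v)\,\mathrm dP_\theta\ge0$ a.e., and that
$$Q_yu_y\le\min(Q_yu_x,\,Q_yv_x)\tag{3}$$
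for $M\times M$-a.e. $(x,y)$. Taking $g=I_B$ and $K=J=0$ gives $\int_B\Delta\,\mathrm d\nu\ge\varepsilon$.

We need (3) for *all* $x,y$ in one conull set. The map $\zeta(y)=(q(\cdot,y),Q_yu_y)$ takes values in the separable space $L^1(\nu)\times\mathbb R$. Let $S$ be the support of the image of $M$, so that $\zeta(y)\in S$ a.e. For a.e. $x$, the closed set
$$\Big\{(\varphi,s):\ s\le\int u_x\varphi\,\mathrm d\nu,\ \ s\le\int v_x\varphi\,\mathrm d\nu\Big\}$$
contains $\zeta(y)$ for a.e. $y$, and hence contains $S$. Therefore (3) holds on $\mathsf X_0\times\mathsf X_0$ for some conull $\mathsf X_0$.

Take the action space $\mathsf X_0\times\{0,1\}$, with loss $u(\theta,x)$ for $(x,0)$ and loss $v(\theta,x)$ for $(x,1)$. By (3), the rule $\delta(x)=(x,0)$ is formal Bayes. The rule $\delta'(x)=(x,1)$ improves on it by $\Delta$. So 1 fails. □

The next result shows that these failures are not merely a matter of breaking ties badly.

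**Proposition 1.** *Suppose that $\nu$ is not all-purpose and that $x\mapsto Q_x$ is one-to-one. Then some bounded problem has an $M$-a.e. unique formal Bayes rule that is not almost-$\nu$-admissible. If every version of $R$ is $\nu$-irreducible, the improvement can be made strict at $\nu$-a.e. $\theta$.*

**Proof.** Consider all non-negative gains $\Delta=r(\delta,\cdot)-r(\delta',\cdot)$ over formal Bayes rules in bounded problems. Countably many problems can be combined by taking the product action space and a weighted sum of the losses. We may therefore choose $L,\delta,\delta'$ so that $S=\{\Delta>0\}$ is maximal up to $\nu$-null sets. By assumption, $\nu(S)>0$.

For $0<\varepsilon<1$, add the problem of estimating $\gamma=I_{\{\Delta>\varepsilon\}}$ under squared error. In it, replace $\hat\gamma(x)=Q_x\gamma$ by $(1-\varepsilon/4)\hat\gamma(x)$. This costs at most $\varepsilon/2$ where $\gamma=1$, and gains a positive multiple of $\int\hat\gamma^2\,\mathrm dP_\theta$ where $\gamma=0$. The total gain is non-negative, so maximality gives $P_\theta(\hat\gamma>0)=0$ for a.e. $\theta\notin S$.

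Put $A=\{x:Q_x(S)>0\}$ and let $\varepsilon\downarrow0$. Then $P(A|\theta)=0$ for a.e. $\theta\notin S$. Also $\int_SP(\overline A|\theta)\,\mathrm d\nu=\int_{\overline A}Q_x(S)\,\mathrm dM=0$. Hence $\Lambda(A,S)=0$. If all versions of $R$ are irreducible, the theorem of [8] quoted in Section 1 forces $\nu(\overline S)=0$.

Let $\xi=(2^{-i}I_{B_i})_{i\ge1}$, where the $B_i$ form a countable algebra generating the Borel sets of $\Theta$. Let $\mathsf X_0$ be a conull set on which $\delta$ minimizes posterior loss. Use actions $(x,0)$ for $x\in\mathsf X_0$ and $(x,1)$ for $x\in\mathsf X_0\cap A$, with respective losses
$$L(\theta,\delta(x))+\|\xi(\theta)-Q_x\xi\|_2^2,\qquad L(\theta,\delta'(x))+\|\xi(\theta)-Q_x\xi\|_2^2+\Delta(\theta)/2.$$
For $y\in\mathsf X_0$, the unique minimizer of posterior loss is $(y,0)$, because $Q_x\xi\ne Q_y\xi$ for $x\ne y$ and $Q_y\Delta>0$ on $A$. Switching to $(y,1)$ on $A$ gains $\Delta/2$ a.e. □

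## 3. Conditions for location models

Until the proof of Theorem 3, assume (a) or (b) and $E\,\omega(|Z|)<\infty$. The symbol $\lesssim$ denotes inequality up to a constant determined by $p$, $n$ and $w$. Write
$$\lambda_x(\theta)=\prod_{i=1}^np(x_i-\theta),\qquad m(x)=\int\lambda_x\,\mathrm d\nu,\qquad\langle f,\lambda_x\rangle=\int f(\theta)\lambda_x(\theta)\,\mathrm d\theta .$$
For $f\in C_c^\infty$, the map $x\mapsto\langle f,\lambda_x\rangle$ is $C^2$ in both cases. This defines the partial derivatives of $\lambda_x$ with respect to $x$ as distributions in $\theta$. For $t\in\mathbb R^d$, let $x+t=(x_1+t,\dots,x_n+t)$. Set $D(x,y)=\min(1,\min_\pi|x-\pi y|)$, where $\pi$ permutes the $n$ observations.

In case (b), $p$ is bounded. Indeed, the Hessian of $\log p$ is bounded, so the integral of $p$ over the unit ball about $z$ is at least a constant times $p(z)$. In both cases it follows that
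$$0<m(x)\lesssim w(x_1)\ \text{ for all }x,\qquad m(x)\gtrsim w(x_1)\ \text{ when }x-x_1\text{ stays in a fixed bounded set}.\tag{4}$$

The following lemma is proved in the Appendix.

**Lemma 1.** *There is a set $U$ of samples with $x_1=0$, equal to $\{0\}$ in case (a) and to a closed ball in the coordinates $(x_2,\dots,x_n)$ in case (b), such that every $x\in U$ has these properties.*

(i) *The distributions $\lambda_x,\theta_1\lambda_x,\dots,\theta_d\lambda_x$ and the $nd$ first partial derivatives of $\lambda_x$ with respect to $x$ are linearly independent.*

(ii) *Suppose that $c_j\lambda_{y^j}\to\lambda_x$ vaguely, where $c_j>0$ and, in case (a), $c_j\lesssim\omega(|y^j|)$. Then $D(x,y^j)\to0$.*

Let $\mathsf X_U=\{x:x-x_1\in U\}$. We first construct a bounded loss that charges quadratically for misreporting a sample as a point of $\mathsf X_U$.

**Lemma 2.** *There is a bounded map $\xi$ from $\mathbb R^d$ to a separable Hilbert space such that $\|Q_x\xi-Q_y\xi\|\gtrsim D(x,y)$ for all $x\in\mathsf X_U$ and all $y$.*

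**Proof.** Let $\rho$ be a smooth, even probability density supported in the unit ball, and put $\rho_k(z)=\rho(kz)$. Define $\xi(\theta)\in L^2(\mathbb N\times\mathbb R^d)$ by
$$\xi(\theta)(k,s)=2^{-k}\rho_k(\theta-s)\,w(s)/w(\theta).$$
Its norm is at most $\omega(1)\|\rho\|_2$. With $c=m(x)/m(y)$,
$$\|Q_x\xi-Q_y\xi\|^2=\sum_k4^{-k}\int\frac{w(s)^2}{m(x)^2}\,\big|\rho_k*(c\lambda_y-\lambda_x)(s)\big|^2\,\mathrm ds,$$
and $w(s)/m(x)\gtrsim1/\omega(|s-x_1|)$ by (4).

Suppose that $\|Q_{x^j}\xi-Q_{y^j}\xi\|=o(D_j)$, where $x^j\in\mathsf X_U$ and $D_j=D(x^j,y^j)>0$. Put $c_j=m(x^j)/m(y^j)$, and then translate both samples by $-x^j_1$. Passing to a subsequence, we may assume that $x^j\to x\in U$. The preceding formula gives
$$\langle f,\,c_j\lambda_{y^j}-\lambda_{x^j}\rangle=o(D_j)\tag{5}$$
for every $f=\rho_k*\psi$ with $\psi\in C_c^\infty$.

These functions are dense in $C_c^\infty$, and they include non-negative functions exceeding one on any given ball. Hence $c_j\lambda_{y^j}\to\lambda_x$ vaguely. In case (a), (4) gives $c_j\lesssim\omega(|y^j|)$. By Lemma 1(ii), after permuting observations we have $y^j\to x$ and $D_j=|y^j-x^j|$. It follows that $c_j\to1$. Now (5) becomes
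$$(c_j-1)\langle f,\lambda_{y^j}\rangle+(y^j-x^j)\cdot\nabla_x\langle f,\lambda_x\rangle=o(D_j).$$
Divide by $|c_j-1|+D_j$ and pass to a subsequence along which the coefficients converge. The limit is a non-trivial linear relation between $\lambda_x$ and its derivatives, contradicting Lemma 1(i). □

The next lemma is the key step. It shows that $\mathcal R(g)$ controls the *first* power of a gradient, whereas squared error loss leads to the second power.

**Lemma 3.** *There is a $\sigma\in C_c^\infty(\mathbb R^d)$, possibly signed, with $\int\sigma=1$ and*
$$\int|\nabla(\sigma*g)|\,\mathrm d\nu\lesssim\mathcal R(g)\qquad\text{for all non-negative }g\in L^1(\nu).$$

**Proof.** By Lemma 1(i), for $u\in U$ and $1\le i\le d$ there is an $f_{i,u}\in C_c^\infty$ with
$$\langle f_{i,u},\lambda_u\rangle=0,\qquad\nabla_y\langle f_{i,u},\lambda_y\rangle\big|_{y=u}=0,\qquad\langle\theta_lf_{i,u},\lambda_u\rangle=I_{\{i=l\}}\quad(1\le l\le d).\tag{6}$$
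At the centre of $U$, choose finitely many test functions for which this linear system is invertible. After shrinking $U$, we may take every $f_{i,u}$ in their span, with coefficients continuous in $u$.

Fix $i$. For $x=u+t$ with $u\in U$, define the bet
$$b_x(\theta)=f_{i,u}(\theta-t)\,w(t)/w(\theta),$$
and put $b_x=0$ for $x\notin\mathsf X_U$. These bets are uniformly bounded. For $x\in\mathsf X_U$,
$$|Q_yb_x|=\frac{w(t)}{m(y)}\,|\langle f_{i,u},\lambda_{y-t}\rangle|\lesssim D(x,y)^2 .$$
When $D(x,y)<1$, this follows from (4), (6) and Taylor's theorem. When $D(x,y)=1$, it follows from boundedness. By Lemma 2, there is a constant $c_0$ such that $|Q_yb_x|\le c_0\|Q_x\xi-Q_y\xi\|^2$ for all $x$ and $y$.

Take actions $(x,\tau)\in\mathsf X\times[-1,1]$ and the bounded loss
$$L(\theta,(x,\tau))=c_0\|\xi(\theta)-Q_x\xi\|^2-\tau b_x(\theta).$$
Given $y$, the posterior loss of $(x,\tau)$ exceeds that of $(y,0)$ by $c_0\|Q_x\xi-Q_y\xi\|^2-\tau Q_yb_x\ge0$. So $\delta(x)=(x,0)$ is formal Bayes. For $\delta'(x)=(x,\tau(x_1))$, a change of variables gives
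$$\int g\,\{r(\delta,\cdot)-r(\delta',\cdot)\}\,\mathrm d\nu=\int\tau\,(\mu_i*g)\,\mathrm d\nu,\qquad\mu_i(z)=\int_Uf_{i,u}(-z)\lambda_u(-z)\,\mathrm du.$$
Here $\mathrm du$ is the unit mass at $0$ in case (a), and we write $|U|$ for the measure of $U$. Choosing $\tau=\operatorname{sign}(\mu_i*g)$ yields
$$\int|\mu_i*g|\,\mathrm d\nu\lesssim\mathcal R(g),\qquad i=1,\dots,d.\tag{7}$$

It remains to turn the $\mu_i$ into derivatives of a single function. Each $\mu_i$ is integrable and compactly supported, with $\int\mu_i=0$ and $-\int z_l\mu_i=|U|I_{\{i=l\}}$. Define compactly supported signed measures $\kappa_{il}$ by
$$\int\psi\,\mathrm d\kappa_{il}=-\int\!\!\int_0^1\psi(sz)\,z_l\,\mu_i(z)\,\mathrm ds\,\mathrm dz .$$
The fundamental theorem of calculus gives $\mu_i=\sum_l\partial_l\kappa_{il}$. The total mass of $\kappa_{il}$ is $|U|I_{\{i=l\}}$.

Compactly supported signed measures form a commutative ring under convolution. Let $\sigma_0$ be the determinant of the matrix $\kappa=(\kappa_{il})$ in this ring. Its total mass is $|U|^d$, and Cramer's rule gives
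$$\partial_l\sigma_0=\sum_i(\operatorname{adj}\kappa)_{li}*\mu_i .$$
Put $\sigma=|U|^{-d}\rho*\sigma_0$. Since $\omega$ is finite, convolution with a compactly supported measure is bounded on $L^1(\nu)$. The lemma now follows from (7). □

Since $\sigma$ may be signed, $g\ge1$ on a large ball does not by itself bound $\sigma*g$ from below. Irreducibility supplies what is missing.

**Lemma 4.** *Let $B$ be a ball. If $g_j\ge0$ are $\nu$-integrable, $\int_Bg_j\,\mathrm d\nu=\nu(B)$ and $\mathcal R(g_j)\to0$, then $\int_B|g_j-1|\,\mathrm d\nu\to0$.*

**Proof.** Let $\nu_B$ be the restriction of $\nu$ to $B$. Let $M_B$, $Q^B$ and $R_B$ be its marginal, posterior and Eaton kernel. For $|\gamma|\le1$, consider the loss $I_B(\theta)(a-\gamma(\theta))^2$ with $a\in[-1,1]$. The rule $Q^B_x\gamma$ is formal Bayes for $\nu$. Compare it with the Bayes rule for $g\nu$, and put $G(x)=Q_x^Bg$. By the Cauchy–Schwarz inequality,
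$$4\mathcal R(g)\ge\int\frac{\operatorname{Cov}_{Q^B_x}(\gamma,g)^2}{G(x)}\,M_B(\mathrm dx)\ge\frac{\big(\int\gamma\,(g-R_Bg)\,\mathrm d\nu_B\big)^2}{\int g\,\mathrm d\nu_B},$$
with $0/0=0$. Taking $\gamma=\operatorname{sign}(g_j-R_Bg_j)$ shows that $g_j-R_Bg_j\to0$ in $L^1(\nu_B)$.

The map $\theta\mapsto P_\theta$ is uniformly continuous in total variation. So $g\mapsto\int gP_\theta\,\nu_B(\mathrm d\theta)$ is a compact operator, and therefore so is $R_B$. Thus every subsequence of $(g_j)$ has a further subsequence converging in $L^1(\nu_B)$ to some $g$ with $g=R_Bg$.

For this limit, $g(\theta)$ and $G(X)$ are conditional expectations of each other. Jensen's inequality for the strictly convex function $\sqrt{1+t^2}$ forces $g(\theta)=G(X)$ almost surely. Nearby parameter values do not give mutually singular laws, so $g$ is a.e. locally constant. Since $B$ is connected, $g=1$ a.e. □

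**Proof of Theorem 2.** Assume 1 and fix a ball $B$. Choose a ball $B'\supset B-\operatorname{supp}\sigma$. Theorem 4 provides $g_j\ge I_{B'}$ with $\mathcal R(g_j)\to0$. Divide $g_j$ by its $\nu$-average over $B'$. This average is at least one, so $\mathcal R(g_j)$ does not increase. By Lemma 4, $\sigma*g_j\to1$ uniformly on $B$. By Lemma 3, the functions $h_j=2\sigma*g_j$ establish 3.

Assume 3 and the full moment condition. Integrating along the segment from $\theta$ to $x_1$ gives
$$\int|h(\theta)-h(x_1)|\,\mathrm d\Pi\le E[|Z|\,\omega(|Z|)]\int|\nabla h|\,\mathrm d\nu .$$
For $0<t<1$, the set $\{h>t\}$ contains $B$ and has finite measure. So 2 follows from (1). Finally, 2 implies 1 by Theorem 1. □

We record a simple obstruction:
$$\text{condition 3 fails if }\ \inf_{|\theta|\ge1}|\theta|^{d-1}w(\theta)>0.\tag{8}$$
Indeed, an integrable $h$ then satisfies $\liminf|h|=0$ along almost every ray from the origin. If $h\ge1$ on the unit ball, its variation on the rest of each such ray is at least one. Integration in polar coordinates bounds $\int|\nabla h|\,\mathrm d\nu$ from below.

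**Proof of Theorem 3.** Split off normal components one at a time. After a linear change of variables, $Z=(Z',Z'')$ has independent blocks, where $Z'$ is normal and $Z''$ has no normal component. Either block may be absent. Under the flat prior, a counterexample for one independent block is a counterexample for the whole model. If $Z''$ is present, then (8) and the implication $1\Rightarrow3$ of Theorem 2 supply one. No moments are needed, because $\omega\equiv1$.

We may thus assume that $Z$ is standard normal. For $d\ge2$ it is enough to treat $d=2$. Take actions $(a,\tau)\in\mathbb R^2\times\{0,1\}$ and the loss
$$L=-e^{-|\theta-a|^2/2}\{1+\tau(\theta_1-a_1)(\theta_2-a_2)\}.$$
With $s=x-a$, the posterior loss is $-\frac12e^{-|s|^2/4}(1+\tau s_1s_2/4)$, which is minimized at $s=0$. So $\delta(x)=(x,0)$ is formal Bayes. Changing $\tau$ to $1$ when $x$ lies in the positive quadrant lowers the risk by
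$$\prod_{i=1}^2\int_{-\theta_i}^\infty\frac{ze^{-z^2}}{\sqrt{2\pi}}\,\mathrm dz=\frac{e^{-|\theta|^2}}{8\pi}>0 .$$

For $d=1$ we verify condition 2 of Theorem 4. Let $\phi_c$ be the $N(0,c)$ density, and let $\phi=\phi_1$. For small $\varepsilon>0$, put
$$c_\pm=1\pm\varepsilon,\qquad g(\theta)=e^{-\varepsilon\theta^2/(2c_-)},\qquad G(x)=\sqrt{c_-}\,e^{-\varepsilon x^2/2}.$$
Then $g(\theta)\phi(x-\theta)=G(x)\phi_{c_-}(c_-x-\theta)$. Let $K(y,\cdot)$ put mass $k(y)=G(y/c_-)/c_-$ at $y/c_-$, and let $J(y,\cdot)$ put mass $j(y)=G(y/c_+)/c_+$ at $y/c_+$. The measures $P_\theta K$ and $P_\theta J$ have densities $G(x)\phi(c_-x-\theta)$ and $G(x)\phi(c_+x-\theta)$. Since $\|\phi(\cdot+s)+\phi(\cdot-s)-2\phi\|_1\le s^2\|\phi''\|_1$, we get
$$\Phi(g,K,J)\le2\|G\|_1\|\phi_{c_-}-\phi\|_1+\varepsilon^2\|\phi''\|_1\int x^2G(x)\,\mathrm dx+\|k-G\|_1+\|j-G\|_1 .$$
Each term is $O(\varepsilon^{1/2})$. For any bounded $B$, we have $2g\ge I_B$ once $\varepsilon$ is small. The triples $(2g,2K,2J)$ therefore satisfy the criterion. □

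## 4. What recurrence guarantees

For $1\le\alpha\le2$, put
$$\mathcal E_\alpha(h)=\iint|h(\theta)-h(\eta)|^\alpha R(\theta,\mathrm d\eta)\nu(\mathrm d\theta)=\int E_x|h(\theta)-h(\eta)|^\alpha\,M(\mathrm dx),$$
where under $E_x$ the variables $\theta$ and $\eta$ are independent draws from $Q_x$. The following definition is the analogue of a standard one for networks; see Yamasaki [14].

**Definition 3.** *Eaton's chain is* $\alpha$-parabolic *if $\inf\{\mathcal E_\alpha(h):h\in L^\alpha(\nu),\ I_B\le h\le1\}=0$ whenever $\nu(B)<\infty$.*

By Eaton's Dirichlet form criterion ([3]; see [4], Theorem 2.4), 2-parabolicity is local-$\nu$-recurrence. At the other end, 1-parabolicity is splitting at infinity. This follows from (1) and the inequalities
$$\mathcal E_1(h)\ge\int|h(\theta)-Q_xh|\,\mathrm d\Pi,\qquad\mathcal E_\alpha(I_C)\le2\Lambda(A,C).$$
The second inequality also shows that splitting implies recurrence.

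The next theorem interpolates between the two conditions. Its proof uses the familiar fact that averaging threshold problems produces a smooth loss; see Schervish [11]. Let $\mathcal H^s$ denote $s$-dimensional Hausdorff measure.

**Theorem 5.** *Suppose that Eaton's chain is $\alpha$-parabolic, where $1<\alpha\le2$. Let $L(\theta,a)$ be a bounded loss on a finite action space. There is a set $N\subset\mathbb R$ with $\mathcal H^{\alpha-1}(N)=0$ such that, whenever the constants $c_a$ satisfy $c_b-c_a\notin N$ for all $a\ne b$, every formal Bayes rule for the loss $L(\theta,a)+c_a$ is almost-$\nu$-admissible. In particular, under local-$\nu$-recurrence this holds for Lebesgue-almost every cost vector.*

**Proof.** Choose sets $B_j\uparrow\Theta$ of finite measure and $h_j\in L^\alpha(\nu)$ with $I_{B_j}\le h_j\le1$ and $\sum_j\mathcal E_\alpha(h_j)<\infty$. Put $g_j=h_j^\alpha$ and $G_j(x)=Q_xg_j$.

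Fix $a\ne b$ and let $\gamma=L(\cdot,a)-L(\cdot,b)$. Put $\hat\gamma=Q_x\gamma$ and $\hat\gamma_j=Q_x(g_j\gamma)/G_j$, with $\hat\gamma_j=\hat\gamma$ where $G_j=0$. The mean value theorem and Hölder's inequality give
$$G_j|\hat\gamma_j-\hat\gamma|\le\|\gamma\|_\infty E_x|g_j(\theta)-g_j(\eta)|\le2\alpha\|\gamma\|_\infty\,G_j^{1-1/\alpha}\big(E_x|h_j(\theta)-h_j(\eta)|^\alpha\big)^{1/\alpha}.$$
Hence $\sum_j\int G_j|\hat\gamma_j-\hat\gamma|^\alpha\,\mathrm dM<\infty$. Define
$$F^{ab}_j(t)=\int G_j\,|\hat\gamma_j-\hat\gamma|\,I_{\{\hat\gamma\le t\le\hat\gamma_j\}}\,\mathrm dM .$$
If a measure $\mu$ gives every interval of length $\ell$ mass at most $\ell^{\alpha-1}$, then $\sum_j\int F_j^{ab}\,\mathrm d\mu<\infty$. So the Borel set $N_{ab}=\{t:\sum_jF^{ab}_j(t)=\infty\}$ is null for every such $\mu$. By Frostman's lemma ([10], Theorem 8.8), a Borel set of positive $\mathcal H^{\alpha-1}$ measure carries a non-zero measure of this kind. Therefore $N=\bigcup_{a\ne b}N_{ab}$ satisfies $\mathcal H^{\alpha-1}(N)=0$.

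Now let the costs be as stated. Let $\delta$ be formal Bayes, and suppose that $\Delta=r(\delta,\cdot)-r(\delta',\cdot)\ge0$. At a point $x$ where $\delta$ chooses $a$ and $\delta'$ chooses $b\ne a$, we have $\hat\gamma\le t:=c_b-c_a$. The contribution of $x$ to $\int g_j\Delta\,\mathrm d\nu$ is $G_j(\hat\gamma_j-t)$, which is at most the integrand of $F^{ab}_j(t)$. Averaging over any randomization, we obtain
$$\int_{B_j}\Delta\,\mathrm d\nu\le\sum_{a\ne b}F_j^{ab}(c_b-c_a)\longrightarrow0 .$$
So $\Delta=0$ a.e. □

Example 4 shows that the dimension $\alpha-1$ is attained for every $\alpha\in(1,2]$.

## 5. Examples

**Example 1.** Let $X$ be uniform on $(\theta,\theta+1)$ and let $\nu$ be Lebesgue measure. This is the first example of [8], in which Eaton's chain is irreducible and recurrent. By Theorem 3, $\nu$ is not all-purpose. Here two actions are enough to see this.

Let $(c_k)_{k\in\mathbb Z}$ be a strictly increasing sequence in $(1,1+\varepsilon)$. Let $\Gamma$ be continuous and linear between consecutive half-integers, with $\Gamma(k)=-c_k$ and $\Gamma(k+\frac12)=c_k$. Its derivative $\gamma$ is positive on $\Theta_0=\bigcup_k(k,k+\frac12)$ and negative a.e. elsewhere. Consider testing $\theta\in\Theta_0$, where a wrong decision costs $|\gamma(\theta)|/4$. This cost lies between $1$ and $1+\varepsilon$.

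The formal Bayes test accepts when $Q_x\gamma=\Gamma(x)-\Gamma(x-1)>0$. This function has only countably many zeros, so the test is a.e. unique. It rejects on each interval $(k,k+\frac14)$ and accepts on each interval $(k+\frac14,k+\frac12)$.

Reverse its decision on $(k,k+\frac12)$ for every $k\ge0$. For $\theta\le-1$ nothing changes. For $\theta\ge-\frac12$ the changes cancel over $(\theta,\theta+1)$. For $\theta\in(-1,-\frac12)\subset\Theta_0$, the probability of acceptance strictly increases. So the formal Bayes test is inadmissible.

**Example 2.** Let $X_1,\dots,X_n$ be i.i.d. uniform on $(0,\theta)$, with prior $\mathrm d\theta/\theta$. This prior is strongly admissible; see [8], Example 2. The sufficient statistic $\log\max_iX_i$ forms a non-normal location family in $\log\theta$, and the prior on $\log\theta$ is flat. By Theorem 3, the prior is not all-purpose for any $n$.

The same argument applies to a sample of size $n\ge2$ from $N(\mu,\sigma^2)$ with the usual prior $\mathrm d\mu\,\mathrm d\sigma/\sigma$. The posterior of $\sigma$ is the flat-prior posterior in the location family of the logarithm of the sample variance, and that family is not normal. So this prior is not all-purpose either.

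**Example 3.** In the setting of Theorem 2, take $w(\theta)=(1+|\theta|)^{-\beta}$ with $0\le\beta\le d$, and assume that $E|Z|^{2+\beta}<\infty$. All of these priors are improper. As in the proof of Theorem 2,
$$\mathcal E_2(h)\le4\int|h(\theta)-h(x_1)|^2\,\mathrm d\Pi\lesssim\int|\nabla h|^2\,\mathrm d\nu.$$
Cutoffs that are linear in $\log|\theta|$ between radii $r$ and $r^2$ show that the chain is recurrent when $\beta\ge d-2$.

In contrast, $\nu$ is all-purpose if and only if $\beta>d-1$. For sufficiency, a smooth cutoff between radii $r$ and $2r$ has $\int|\nabla h|\,\mathrm d\nu=O(r^{d-1-\beta})$. Necessity is (8).

**Example 4.** Fix $s=\alpha-1\in(0,1]$. Let $F\subset[0,1]$ be the symmetric Cantor set whose $j$th stage consists of $2^j$ intervals of length $\ell_j=2^{-j/s}(j+1)^{-2}$. It has Hausdorff dimension $s$; see [10], Section 4.11. Put $j(k)=\lfloor s\log_2(k+1)\rfloor$ and $\varepsilon_k=\ell_{j(k)}$. The sequence $\varepsilon_k$ is non-increasing and summable.

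Let $\Theta$ be the rooted tree with one vertex at level $k$ for each interval of stage $j(k)$. Vertices at consecutive levels are joined when their intervals are nested. Let $\nu(\{\theta\})$ be the degree of $\theta$, and let $X$ be a uniformly chosen edge at $\theta$. The posterior is uniform on the two ends of the observed edge. At most $(k+2)^s$ edges join levels $k$ and $k+1$. A cutoff that is linear in $\log k$ between levels $r$ and $r^2$ therefore has $\mathcal E_\alpha=O((\log r)^{1-\alpha})$. So the chain is $\alpha$-parabolic.

For $\theta$ at level $k$, let
$$\gamma(\theta)=\tau(\theta)+(-1)^k\Big(2+3\sum_{i<k}\varepsilon_i\Big),$$
where $\tau(\theta)$ is the midpoint of its interval. Consider the bounded loss $a(t-\gamma(\theta))$, $a\in\{0,1\}$, in which $t$ is the cost of action 1.

Fix $t\in F$, and let $\theta_0,\theta_1,\dots$ be the ray of vertices whose intervals contain $t$. The numbers $(-1)^k(\gamma(\theta_k)-t)$ are positive and strictly increasing. Hence, on the edge $\{\theta_k,\theta_{k+1}\}$, every formal Bayes rule takes action 0 for even $k$ and action 1 for odd $k$. Reverse all of these decisions. The risk is unchanged at every vertex except the root, where it strictly decreases. Thus every $t\in F$ is exceptional, and the dimension bound in Theorem 5 is sharp.

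## Appendix: Proof of Lemma 1

*Case (a).* A linear relation in (i) has the form $(a+e\cdot z)p+v\cdot\nabla p=0$, in the sense of distributions. If $v=0$, then $a=0$ and $e=0$, since $p$ is a density. Otherwise, choose coordinates in which $v$ is the first basis vector. Solving the equation gives
$$p(z)=c(z_2,\dots,z_d)\exp\Big\{-\tfrac12e_1z_1^2-\Big(a+\sum_{i>1}e_iz_i\Big)z_1\Big\}\quad\text{a.e.}$$
Integrability forces $e_1>0$. Then $e\cdot Z$ is normal and independent of the last $d-1$ coordinates of $Z$, which is excluded. This proves (i).

For (ii), note that $\omega(r+r')\le\omega(r)\omega(r')$. Hence, for each $r$,
$$c_j\int_{|\theta|\le r}\lambda_{y^j}(\theta)\,\mathrm d\theta\lesssim\omega(r)\,E\big[\omega(|Z|);\ |Z-y^j|\le r\big].$$
The right side tends to zero along any subsequence with $|y^j|\to\infty$. So $y^j$ is bounded, and hence so is $c_j$. Any limit point $(c,y)$ satisfies $c\,p(y-\theta)=p(-\theta)$ a.e. Integration gives $c=1$. A density has no non-zero period, so $y=0$.

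*Case (b).* Let $H=\nabla^2\log p$, and set $H(\infty)=0$. For every $v\ne0$ we have $Hv\not\equiv0$. Otherwise $\log p$ would be affine on all lines parallel to $v$, and $p$ would not be integrable. We show that (i) and (ii) hold whenever the separation $\min_{i\ne l}|x_i-x_l|$ is large enough. Any closed ball of such samples can then serve as $U$.

Dividing a relation in (i) by $\lambda_x$ gives $a+e\cdot\theta+\sum_iv_i\cdot\nabla\log p(x_i-\theta)=0$. Differentiation gives $e=\sum_iH(x_i-\theta)v_i$, and letting $|\theta|\to\infty$ shows that $e=0$. Suppose that relations with $\max_i|v_i|=1$ existed for samples whose separation tends to infinity. Put $\theta=x_i-z$ for a maximizing index $i$, and pass to a subsequential limit. We get $H(z)v=0$ for all $z$, with $|v|=1$, a contradiction. So for large separation all $v_i$ vanish, and then $a=0$. This proves (i).

Next we claim that, for large separation, the identity
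$$\sum_iH(y_i-\theta)=\sum_iH(x_i-\theta)\quad\text{for all }\theta,\qquad y_i\in\mathbb R^d\cup\{\infty\},\tag{9}$$
forces $y$ to be a permutation of $x$. Mollify a non-zero entry of $H$ to obtain a smooth $\chi\not\equiv0$ such that $\chi$ and $\nabla\chi$ vanish at infinity. Then (9) also holds with $\chi$ in place of $H$.

Suppose that the claim fails along a sequence of samples whose separation tends to infinity. Evaluate the identity at $\theta=x_i-z_0$, where $\chi(z_0)\ne0$. This shows that eventually each $x_i$ has some $y_l$ within a fixed distance. After relabelling, all the differences $s_i=y_i-x_i$ are therefore bounded, and they are not all zero. Choose $i$ to maximize $|s_i|$, and put $\theta=x_i-z$. Since $\nabla\chi$ vanishes at infinity, the identity gives
$$\chi(z+s_i)-\chi(z)=o(|s_i|)\qquad\text{for each }z.$$
Passing to a subsequential limit, $\chi$ has either a non-zero period or an identically zero directional derivative. Both are impossible for a non-zero function that vanishes at infinity. This proves the claim.

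Finally, suppose that $c_j\lambda_{y^j}\to\lambda_x$ vaguely, and put $\psi_j=\log(c_j\lambda_{y^j})$. The Hessians of the $\psi_j$ are uniformly bounded, so $\psi_j(\theta)=a_j+b_j\cdot\theta+O(|\theta|^2)$ uniformly in $j$. The integral of $e^{\psi_j}$ over any ball has a finite positive limit. Comparing unit balls centred at the origin and at the basis vectors shows that $b_j$ is bounded, and then that $a_j$ is bounded. Thus $\psi_j\to\log\lambda_x$ locally uniformly, and the Hessians converge as distributions. Every limit point of $y^j$ in $(\mathbb R^d\cup\{\infty\})^n$ consequently satisfies (9), and so is a permutation of $x$. This proves (ii). □
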